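# The Price of Walking Away: Tapered Reuse and Minimax Off-Policy Evaluation from Adaptive Logs

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy evaluation often pools the logs of a learner that changed its behavior in response to the rewards it saw. If the design is fixed in advance, the error is of order $\mathcal C^{1/2}$, where $\mathcal C$ measures how poorly the pooled log covers the target policy. For adaptive logs with $K$ actions, the standard bounds are larger by a factor $\sqrt K$. We determine the minimax error up to universal constants, including its dependence on the confidence level. At fixed confidence it is

$$\min\{K^{1/4}\mathcal C^{1/2},\ \mathcal C^{1/3}\}.$$

With bounded pooled $\chi^2$-coverage and unrestricted $K$, adaptivity therefore changes the rate after $T$ rounds from $T^{-1/2}$ to $T^{-1/3}$, even if the logging algorithm is known. No finite moment of the pooled importance ratio restores $T^{-1/2}$. The lower bounds come from a learner that abandons actions after negative feedback. The upper bounds come from thresholded remoteness tapers, which also give anytime-valid confidence intervals without per-round overlap.

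## 1. Introduction

A deployed learner leaves a log, and that log is reused to evaluate other policies. A single round may cover the target policy badly, or be deterministic, while all rounds together cover it well. When the logging policies do not depend on the data, pooled coverage is enough for the usual square-root rate (Veach & Guibas, 1995; Strehl et al., 2010). A learner's policies do depend on the data. How much accuracy does this cost?

We approach the question through an idea from policy optimization. Huo et al. (2026) identify a reuse loop: a negative sample drives the learner away, becomes remote as a result, and keeps or gains influence at its next use. They break the loop with a weight that equals one below a remoteness threshold and decays exponentially above it, with remoteness recomputed at every step. They do not consider evaluation, but the same loop occurs there. An unlucky reward causes its action to be abandoned, and the abandonment gives that reward a large importance weight.

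The best general guarantees for $K$ actions absorb this effect by paying a factor $\sqrt K$. The factor is necessary for sample means. Its analogue is also necessary for every estimator in general linear models. To our knowledge, it has remained open whether a better estimator can avoid it for bandit logs, and what rate is possible when $K$ is unrestricted.

We establish three results. **(1)** Abandonment after negative feedback imposes a polynomial loss on every estimator. **(2)** A tapered running mean matches this loss, so the price of adaptivity is $K^{1/4}$ until the error saturates at $\mathcal C^{1/3}$. **(3)** For arbitrary context and action spaces, a taper relative to the uncovered part of the target attains the optimal exponent under each moment condition of order at least two on the pooled importance ratio.

## 2. Related Work

**Pooling several logging policies.** Weighting by the average logging policy is the balance heuristic of Veach & Guibas (1995). Strehl et al. (2010) and Kallus et al. (2021) analyze it for loggers that do not depend on the evaluation data. Cornuet et al. (2012) use it adaptively, where its unbiasedness is lost. Marin et al. (2019) and Thijssen & Kappen (2018) prove consistency of modified schemes. Martingale methods allow adaptivity but rely on per-round propensities (Hadad et al., 2021; Waudby-Smith et al., 2024). Our guarantees depend only on the pooled policy.

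**The cost of adaptive designs.** Nie et al. (2018) explain the negative bias of adaptively sampled means. Self-normalized bounds give error $\sqrt{K\mathcal C}$ up to logarithms (Abbasi-Yadkori et al., 2011; Kaufmann & Koolen, 2021); see Madhow et al. (2023) for tabular reinforcement learning. Least squares can suffer the full loss (Lattimore & Szepesvári, 2020, Chapter 20). Vakili et al. (2021) asked whether such inflation is unavoidable in kernel regression. Lattimore (2023) and Lin et al. (2023) give lower bounds for general covariates. Theorem 4.2 shows that bandit designs have a different exponent.

**Techniques.** A dynamic taper of the same form and its clipped-ratio identity appear in Huo et al. (2026), who relate them to Le Roux et al. (2025). Consuming a residual target appears in greedy rejection sampling (Harsha et al., 2010), and related predictable weights appear in Deshpande et al. (2018) and Hadad et al. (2021). Bottou et al. (2013) build intervals from the one-sided bias of clipping. Our proofs also use the reverse martingale of sampling without replacement (Bardenet & Maillard, 2015) and the second-moment method for planted sets (Addario-Berry et al., 2010).

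## 3. Problem Setup

There are $K$ actions. The $j$-th pull of action $a$ returns $Y_{a,j}\in[0,1]$. These variables are independent, and for each $a$ they are identically distributed with mean $r_a$. A *logger* chooses each of $T$ actions from the past observations and its own randomness. Let $N_a$ be the number of pulls of $a$.

For a target distribution $\pi$, define the value and the pooled coverage coefficient

$$V=\sum_a\pi_ar_a,\qquad \mathcal C=\mathcal C(N)=\sum_a\frac{\pi_a^2}{N_a}.$$

We discard actions with $\pi_a=0$, and set $\mathcal C=\infty$ if a remaining action is never pulled. Cauchy–Schwarz gives $\mathcal C\ge1/T$.

Let $\mathcal E(K,v,\delta)$ be the infimum of all $\varepsilon$ with the following property. For every $\pi$ there is an estimator $\widehat V$ such that

$$\mathbb P(|\widehat V-V|>\varepsilon)\le\delta$$

for all reward laws and all loggers that guarantee $\mathcal C\le v$. Define $\mathcal E_{\rm known}\le\mathcal E$ in the same way, but allow the estimator to depend on the logger.

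Throughout, $\ell=\log(2/\delta)$ and $[x]_+=\max\{x,0\}$. If the counts are fixed in advance, Hoeffding's inequality bounds the error of the weighted sample means by $\sqrt{\mathcal C\ell/2}$.

## 4. Limits of Reuse under Adaptive Logging

We first show how the reuse loop harms sample means. We then show that no estimator can fully undo it, and state the resulting regimes.

### 4.1 The Reuse Loop in Evaluation

Let $\pi$ be uniform and all rewards Bernoulli$(1/2)$. Pull every action once, and pull it a second time only after a success. An initial failure then keeps its full weight, while an initial success is diluted. Each sample mean has expectation $3/8$. The bias is therefore $-1/8$, although $\mathcal C\le1/K$.

This familiar example is easily repaired by using first pulls only. A lower bound for all estimators needs a logger whose early samples are too few to use alone.

### 4.2 Undetectable Abandonment

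Fix integers $1\le m\le k$ and $n\ge1$. A *two-phase logger* pulls each of $k$ actions $n$ times and then abandons a set of $m$ actions. It continues with a schedule that is determined by this set and avoids it. Fix one such schedule for each set.

In environment $P_0$, all rewards are Bernoulli$(1/2)$. For an $m$-set $S$, environment $P_S$ lowers the means on $S$ to $\frac12-\frac1{2\sqrt n}$. For uniform $\pi$, the values differ by

$$g=\frac{m}{2k\sqrt n}.\tag{1}$$

A *test* reads the log and decides between $P_0$ and the family $\{P_S\}$.

**Proposition 4.1 (Unlucky actions resemble bad actions).**

**(a) Unknown logger.** Every test errs with probability at least $\frac14e^{-2m^2/k}$ for some two-phase logger and one of these environments.

**(b) Known logger.** There is a list of $m$-sets with the following property. If the logger abandons the listed set with the lowest first-phase reward, breaking ties by index, then every test errs with probability at least $\frac{p^2}{36}e^{-2m^2/k}$ in one of these environments. Here $p=1$ if $n=1$, and $p=1/(7m)$ otherwise.

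(Proof: Appendix A.1.) About $\sqrt k$ actions can thus be abandoned without revealing whether they were bad or unlucky. Their errors all have the same sign, so their total exceeds its nominal standard error by a factor of order $\sqrt m=k^{1/4}$.

### 4.3 Minimax Regimes

Define

$$\Phi(K,v,\ell)=\min\Big\{\sqrt{v\big(\ell+\sqrt{K\ell}\big)},\ (v\ell)^{1/3},\ 1\Big\}.$$

**Theorem 4.2 (The price of adaptivity).** There is a universal $c_0>0$ such that, for all $K\ge1$, $0<v\le1$ and $0<\delta\le1/8$,

$$c_0\,\Phi(K,v,\ell)\le\mathcal E(K,v,\delta)\le8\,\Phi(K,v,\ell).$$

If $\delta\le(200K)^{-2}$, the same bounds hold for $\mathcal E_{\rm known}$.

(Proof: Appendix A.4.) For $v\ell\le1$, there are three regimes.

| Number of actions | Order of the minimax error |
|---|---|
| $K\le\ell$ | $\sqrt{v\ell}$, as for a fixed design |
| $\ell\le K\le\ell^{1/3}v^{-2/3}$ | $\sqrt v\,(K\ell)^{1/4}$ |
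| $K\ge\ell^{1/3}v^{-2/3}$ | $(v\ell)^{1/3}$ |

## 5. Remoteness-Tapered Evaluation

Section 4 suggests a design goal: the logger should be able to move the estimate only in proportion to the coverage it gives up. We achieve this with the taper

$$\omega(D;\tau)=\exp\{-[D-\tau]_+\}.$$

Unlike Huo et al., we apply it to feedback of both signs, because a logger can react to either.

### 5.1 Finite Action Sets

Consider one action with rewards $Y_1,Y_2,\dots$, mean $r$, and running means $\bar Y_n$. Fix a scale $c>0$ and put $h=\lceil c^2\rceil$. Start at $x_1=Y_1$. For $2\le n\le h$, set

$$x_n=x_{n-1}+\omega(D_n;\tau_n)(\bar Y_n-x_{n-1}),\tag{2}$$

where

$$D_n=\log|\bar Y_n-x_{n-1}|,\qquad \tau_n=\log\frac{c}{n(n-1)}.$$

A nearby running mean is adopted exactly. A remote one moves the estimate by only $c/(n(n-1))$.

Tapering creates a bias, which would accumulate across actions. To remove it, let $\beta$ be the average of $x_h-\bar Y_h$ over all $h!$ orderings of $Y_1,\dots,Y_h$, and put $F=x_h-\beta$. After $n\ge1$ pulls, report

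$$\widehat r(n)=\begin{cases}x_n,&n<h,\\ F,&n\ge h.\end{cases}$$

**Lemma 5.1 (Bounded influence of stopping).**

**(a)** For every reward sequence and every $n\ge1$, $\ |\widehat r(n)-F|\le 5c/(2n)$.

**(b)** For $|t|\le1$, $\ \log\mathbb E\,e^{tc(F-r)}\le4t^2\min\{1,c^2\}$.

(Proof: Appendix A.2.) The variable $F$ is unbiased and does not depend on the logger. Part (a) is deterministic, so the logger gains nothing by searching many actions for extreme rewards.

For $\theta>0$, use scale $c_a=\pi_a/\theta$ on action $a$, and define

$$\widehat V_\theta=\sum_a\pi_a\widehat r_a(N_a),\qquad K_\theta=\sum_a\min\{1,c_a^2\}\le\min\{K,1/\theta\}.$$

The last inequality follows from $\min\{1,c^2\}\le c$.

**Theorem 5.2 (Uniform guarantee over all designs).** With probability at least $1-\delta$, simultaneously for all vectors $N$ of positive counts,

$$|\widehat V_\theta-V|\le\theta\big(4\sqrt{K_\theta\ell}+\ell\big)+\frac{5\,\mathcal C(N)}{2\theta}.\tag{3}$$

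(Proof: Appendix A.3.) The bound holds even for a logger that sees all rewards in advance.

No advance bound on $\mathcal C$ is needed. For integers $j\ge0$ and $T\ge1$, put

$$\ell_j=\log\frac{4(j+1)(j+2)}\delta,\qquad \Lambda_T=\log\frac{4(2+\log_2T)^2}\delta.$$

**Corollary 5.3 (Anytime intervals).** Intersect $[0,1]$ with the intervals given by (3) for $(\theta,\ell)=(2^{-j},\ell_j)$, $j\ge0$. With probability at least $1-\delta$, at every time $T$ this intersection contains $V$ and has half-width at most $16\,\Phi(K,\mathcal C,\Lambda_T)$.

(Proof: Appendix A.4.)

### 5.2 Contexts and General Actions

Now each round draws a fresh context $s_t$ from an unknown law $\nu$. The action has density $q_t(\cdot\mid s_t)$ with respect to a $\sigma$-finite measure $da$, and the policy $q_t$ is determined by the past. The reward $Y_t\in[0,1]$ has mean $r(s_t,a_t)$ given the past and $(s_t,a_t)$. Integrals below are over $\nu(ds)\,da$, so $V=\int\pi r$.

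Put $Q_t=\sum_{i\le t}q_i$ and $\mathcal C=\int\pi^2/Q_T$. For a deterministic logger without contexts, this agrees with Section 3. As with the balance heuristic, we assume that the logging policies can be evaluated at logged points.

For $\lambda>0$, the *residual target* is $\rho_t=[\pi-\lambda Q_t]_+$. We measure remoteness from this moving target:

$$\omega_t=\omega\Big(\log\frac{q_t}{\rho_{t-1}};\ \log\frac1\lambda\Big)=\min\Big\{1,\frac{\rho_{t-1}}{\lambda q_t}\Big\},$$

with $\omega_t=0$ where $q_t=0$. The estimate is

$$\widetilde V_{\lambda,T}=\lambda\sum_{t\le T}\omega_t(s_t,a_t)Y_t.$$

Each weight is fixed before the logger can react to its sample. The clipped-ratio identity becomes

$$\lambda q_t\omega_t=\min\{\lambda q_t,\rho_{t-1}\}=\rho_{t-1}-\rho_t,\tag{4}$$

which telescopes to a function of the pooled policy alone.

Let $\lambda_j=2^{-j}$ and $w_j=\sqrt{2\lambda_j\ell_j}+\lambda_j\ell_j$. Define $\underline V_T=\sup_j(\widetilde V_{\lambda_j,T}-w_j)$. Define $\overline V_T$ as one minus the same quantity computed from the rewards $1-Y_t$.

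**Theorem 5.4 (Intervals from pooled coverage).** With probability at least $1-\delta$, for all $T$,

$$V-W_T\le\underline V_T\le V\le\overline V_T\le V+W_T,$$

where

$$W_T=\inf_j\Big\{2w_j+\int[\pi-\lambda_jQ_T]_+\Big\}.$$

(Proof: Appendix A.5.) For a finite policy class $\Pi$, apply the theorem at level $\delta/|\Pi|$ and select the largest lower bound. With probability at least $1-\delta$, the selected policy has value at least $V(\pi)-W_T(\pi)$ for every $\pi\in\Pi$.

### 5.3 Coverage Hierarchy

For $\alpha\ge1$, define

$$\chi_\alpha=\Big(\int\pi\,(T\pi/Q_T)^\alpha\Big)^{1/\alpha}.$$

Thus $\chi_1=T\mathcal C$. For a fixed design, bounded $\chi_1$ already gives the rate $T^{-1/2}$.

**Corollary 5.5 (No finite moment restores the square-root rate).**

**(a)** Let $\varepsilon=(\chi_\alpha\Lambda_T/T)^{\alpha/(2\alpha+1)}$. Whenever $\varepsilon\le1$, we have $W_T\le9\varepsilon$.

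**(b)** For each $\alpha\ge1$ and all sufficiently large $T$, there are a finite action set, a target, and a known deterministic logger that guarantees $\chi_\alpha\le3$, with the following property. Every estimator has error greater than $\frac1{12}T^{-\alpha/(2\alpha+1)}$ with probability at least $1/300$ in some environment.

(Proof: Appendix A.6.)

## 6. Conclusion

A learner that moves away from negative feedback hides whether that feedback was representative. This makes off-policy evaluation polynomially harder, though less so than sample means suggest. Remoteness tapers attain the exact order of the loss.

Two questions remain. For a known logger, our $K^{1/4}$ lower bound assumes a failure probability polynomially small in $K$, and only the saturated rate is proved at constant confidence. We also have not treated multistep problems in which the target occupancy must itself be estimated.

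## Appendix A. Proofs

**Proof map.** Section A.1 proves the testing bounds. Sections A.2–A.3 analyze the tapered mean, and Section A.4 combines these results into the minimax theorem. Sections A.5–A.6 treat general spaces.

We use three standard inequalities.

- *Hoeffding's lemma.* A centered variable $X$ in an interval of length $b$ satisfies $\mathbb Ee^{\eta X}\le e^{\eta^2b^2/8}$.
- *Ville's inequality.* A nonnegative supermartingale started at one reaches level $x$ with probability at most $1/x$.
- *Freedman's inequality (1975).* Suppose a martingale starts at zero, has increments at most $b$, and has total conditional variance at most $\sigma^2$. It then exceeds $\sqrt{2\sigma^2u}+bu$ at some time with probability at most $e^{-u}$.

### A.1 Proof of Proposition 4.1

Let $L_S$ be the likelihood ratio of the first-phase rewards under $P_S$ relative to $P_0$. One pull of an action in $S$ has a likelihood ratio with second moment $1+1/n$. Hence

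$$\mathbb E_0[L_SL_{S'}]=(1+1/n)^{n|S\cap S'|}\le e^{|S\cap S'|}.$$

Let $S,S'$ be independent uniform $m$-sets. For any fixed set $B$ we have $\mathbb P(B\subseteq S')\le(m/k)^{|B|}$. Expanding $\prod_{a\in S}\big(1+(e-1)\mathbf 1\{a\in S'\}\big)$ gives

$$\mathbb E_{S,S'}\mathbb E_0[L_SL_{S'}]\le\big(1+(e-1)m/k\big)^m\le e^{2m^2/k}.\tag{5}$$

In each part, let $\zeta$ denote the largest error probability of the test.

**Part (a).** Compare two experiments.

- In experiment 1, draw $S$ uniformly. The environment is $P_S$, and the logger abandons $S$ regardless of the rewards.
- In experiment 0, the environment is $P_0$. The logger abandons $S$ with probability proportional to $L_S$, choosing arbitrarily if all $L_S$ vanish.

Let $\bar L$ be the average of $L_S$ over all $m$-sets. Take as reference measure the null law of the first-phase rewards times the uniform law of the abandoned set. Experiment 1 has density $L_S$, and experiment 0 has density $L_S/\bar L$ wherever $\bar L>0$. Given the first-phase rewards and the abandoned set, the second phase has the same law in both experiments. The likelihood ratio of the complete logs is therefore $\bar L$.

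Let $A$ be the event that the test rejects $P_0$. By Cauchy–Schwarz and (5),

$$1-\zeta\le\mathbb E_0[\bar L\mathbf 1_A]\le\sqrt{\zeta\,e^{2m^2/k}}.\tag{6}$$

Either $\zeta>1/2$, or (6) gives $\zeta\ge\frac14e^{-2m^2/k}$.

**Part (b).** We first find $u\ge-2$ such that

$$P_S(\log L_S\in[u,u+1])\ge p.\tag{7}$$

This probability does not depend on $S$. If $n=1$, then $L_S=2^m$ almost surely under $P_S$, so we take $u=m\log2$. In general,

$$P_S(L_S<e^{-2})\le e^{-2},\qquad P_S(L_S>e^{m+2})\le e^{-m-2}\,\mathbb E_0L_S^2\le e^{-2}.$$

The interval $[-2,m+2]$ is covered by $m+4\le5m$ unit intervals. One of them has probability at least $(1-2e^{-2})/(5m)\ge1/(7m)$, which proves (7).

Put $J=\lceil e^u\rceil$, so that $e^u\le J\le e^{u+2}$. Draw $S_1,\dots,S_J$ independently and uniformly, and define

$$H=\frac1J\sum_{i=1}^JL_{S_i}\mathbf 1\{\log L_{S_i}\in[u,u+1]\}.$$

Take expectations over the list and over $P_0$. By (7), $\mathbb EH\ge p$. The diagonal terms of $\mathbb EH^2$ contribute at most $e^{u+1}/J\le e$. By (5), the other terms contribute at most $e^{2m^2/k}$. Thus

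$$\mathbb P(H>0)\ge\frac{(\mathbb EH)^2}{\mathbb EH^2}\ge\gamma:=\frac{p^2}4e^{-2m^2/k}.$$

Fix a list for which $P_0(H>0)\ge\gamma$.

Let $I$ be the index chosen by the logger. Since $L_S$ is a nonincreasing function of the total first-phase reward on $S$, the index $I$ maximizes $L_{S_i}$. The event $G=\{L_{S_I}\ge e^u\}$ therefore has $P_0(G)\ge\gamma$.

On $\{I=i\}$, no action of $S_i$ is pulled again. So on this event the likelihood ratio of the complete log under $P_{S_i}$ is $L_{S_i}$. If $B$ is the event that the test accepts $P_0$, then

$$\zeta\ge\frac1J\sum_iP_{S_i}(B,\ I=i)=\frac1J\mathbb E_0[L_{S_I}\mathbf 1_B]\ge e^{-2}P_0(B\cap G)\ge e^{-2}(\gamma-\zeta).$$

Hence $\zeta\ge\gamma/(1+e^2)\ge\gamma/9$. ∎

### A.2 Proof of Lemma 5.1

If $c\le1$, then $h=1$ and $\widehat r(n)=F=Y_1$. Part (a) is trivial, and part (b) follows from Hoeffding's lemma. Assume from now on that $c>1$.

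**Pathwise bounds.** Put $b_n=c/(n-1)-c/n$. Update (2) moves toward $\bar Y_n$ by $\min\{b_n,|\bar Y_n-x_{n-1}|\}$. Summing the step bounds gives

$$|x_n-x_h|\le c/n\qquad(n\le h).\tag{8}$$

Also $x_n\le\max\{x_{n-1}-b_n,\bar Y_n\}$, which is equivalent to

$$x_n-\frac cn\le\max\Big\{x_{n-1}-\frac c{n-1},\ \bar Y_n-\frac cn\Big\}.$$

Induction gives $x_h\le c/h+\max_{j\le h}(\bar Y_j-c/j)$. The symmetric lower bound follows in the same way. Define

$$Z=c(x_h-\bar Y_h),\qquad\Gamma=c\max_{j\le h}\big[|\bar Y_j-\bar Y_h|-c/j\big]_+.$$

Since $c^2\le h$, we obtain $|Z|\le1+\Gamma$.

**Random orderings.** Fix any $h$ values in $[0,1]$ and order them uniformly at random. Write $\mathbb P_*$ and $\mathbb E_*$ for this randomness.

Reveal $Y_h,Y_{h-1},\dots$ in turn. Given the values already revealed, $Y_{j+1}$ is uniform on the remaining $j+1$ values. The increment

$$\bar Y_j-\bar Y_{j+1}=\frac{\bar Y_{j+1}-Y_{j+1}}j$$

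is therefore conditionally centered and lies in an interval of length $1/j$. By Hoeffding's lemma, for either sign,

$$\exp\Big\{\pm4c(\bar Y_j-\bar Y_h)-2c^2\sum_{i=j}^{h-1}i^{-2}\Big\}$$

is a supermartingale as $j$ decreases from $h$. Since $\sum_{i\ge j}i^{-2}\le2/j$, its exponent is at least $4c\big(\pm(\bar Y_j-\bar Y_h)-c/j\big)$. Ville's inequality gives

$$\mathbb P_*(\Gamma>u)\le2e^{-4u}\qquad(u>0).$$

Integration yields $\mathbb E_*\Gamma\le1/2$ and $\mathbb E_*e^\Gamma\le5/3$. Thus, for every choice of the $h$ values,

$$\mathbb E_*|Z|\le\frac32,\qquad\mathbb E_*e^{|Z|}\le\frac{5e}3.\tag{9}$$

**Part (a).** By definition $c\beta=\mathbb E_*Z$, so $|\beta|\le3/(2c)$. If $n<h$, then $n<c^2$, and (8) gives

$$|\widehat r(n)-F|\le\frac cn+\frac3{2c}\le\frac{5c}{2n}.$$

If $n\ge h$, the difference is zero.

**Part (b).** For $|t|\le1$, the inequality $\log y\le y-1$, the exponential series, and (9) give

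$$\log\mathbb E_*e^{t(Z-\mathbb E_*Z)}\le\mathbb E_*[e^{tZ}-1-tZ]\le t^2\big(\mathbb E_*e^{|Z|}-1\big)\le3.6\,t^2.$$

By exchangeability, $\mathbb E_*$ is conditional expectation given the unordered sample. That sample determines $\bar Y_h$, and

$$c(F-r)=c(\bar Y_h-r)+(Z-\mathbb E_*Z).$$

Condition on the unordered sample, and then apply Hoeffding's lemma to the $h$ independent rewards. This gives

$$\log\mathbb Ee^{tc(F-r)}\le3.6\,t^2+\frac{t^2c^2}{8h}\le4t^2.\qquad∎$$

### A.3 Proof of Theorem 5.2

Define $F_a$ from the first $\lceil c_a^2\rceil$ rewards of action $a$, whether or not the logger observes them. By Lemma 5.1(a), for every $N$,

$$\Big|\widehat V_\theta-\sum_a\pi_aF_a\Big|\le\frac52\sum_a\frac{\pi_ac_a}{N_a}=\frac{5\,\mathcal C(N)}{2\theta}.$$

Moreover, $\sum_a\pi_aF_a-V=\theta X$, where $X=\sum_ac_a(F_a-r_a)$ does not depend on $N$. The $F_a$ are independent, so Lemma 5.1(b) gives $\log\mathbb Ee^{\pm tX}\le4K_\theta t^2$ for $0<t\le1$. Therefore

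$$\mathbb P\big(|X|>4K_\theta t+\ell/t\big)\le2e^{-\ell}=\delta.$$

If $\ell\le4K_\theta$, take $t=\sqrt{\ell/(4K_\theta)}$. Otherwise take $t=1$ and use $4K_\theta\le2\sqrt{K_\theta\ell}$. In both cases the threshold is at most $4\sqrt{K_\theta\ell}+\ell$. ∎

### A.4 Proofs of Theorem 4.2 and Corollary 5.3

**Upper bound.** If $\Phi=1$, use the constant estimate $1/2$. Otherwise apply (3) with $\theta=v/\Phi$. Its last term is at most $5\Phi/2$. For its first term there are two cases.

- If $\Phi^2=v(\ell+\sqrt{K\ell})$, then $K_\theta\le K$ bounds it by $4\Phi$.
- If $\Phi^3=v\ell$, then $\theta\ell=\Phi^2$, and $K_\theta\le1/\theta$ bounds it by $4\Phi+\Phi^2\le5\Phi$.

The error is therefore at most $8\Phi$.

**Anytime intervals.** Since $\sum_j2e^{-\ell_j}\le\delta$, all the intervals are valid simultaneously with probability at least $1-\delta$. Let $\Phi=\Phi(K,\mathcal C,\Lambda_T)$, and suppose $\Phi<1$, as the claim is otherwise trivial. Then $\theta=\mathcal C/\Phi$ lies in $[1/T,1]$. Round it up to a grid point $2^{-j}$. We have $j\le\log_2T$, so $\ell_j\le\Lambda_T$. Rounding at most doubles the preceding bounds, which proves Corollary 5.3.

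**Lower bound.** An estimator accurate to one third of a value gap yields a test with no larger failure probability. Since $\delta\le1/8$, we have $\ell\ge\log16$, and hence

$$\tfrac14e^{-\ell/8}>2e^{-\ell}=\delta.\tag{10}$$

Below, $\gtrsim$ hides universal constants.

*Case 1: $K<4\ell$ or $v\ell>1$.* Here $\Phi\le\min\{\sqrt{3v\ell},1\}$. Let $\pi$ be a point mass, and pull its action $n=\lceil1/v\rceil\le2/v$ times. Compare Bernoulli means $1/2$ and $1/2-\Delta$, where

$$\Delta=\tfrac12\min\Big\{1,\sqrt{\ell/(8n)}\Big\}.$$

The likelihood ratio has second moment $(1+4\Delta^2)^n\le e^{\ell/8}$. By the argument in (6), together with (10), every test errs with probability greater than $\delta$ in one of the two environments. Hence $\mathcal E\ge\mathcal E_{\rm known}\ge\Delta/3\gtrsim\Phi$.

*Case 2: $K\ge4\ell$ and $v\ell\le1$.* Put $k_*=\ell^{1/3}v^{-2/3}\ge\ell$, and choose

$$k=\min\{K,\lceil4k_*\rceil\},\qquad m=\Big\lfloor\frac{\sqrt{k\ell}}4\Big\rfloor,\qquad n=\Big\lceil\frac{2m}{k^2v}\Big\rceil.$$

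Since $k\ge4\ell$, we have $1\le m\le k$ and $m\ge\sqrt{k\ell}/8$. Also $2m^2/k\le\ell/8$.

Let $\pi$ be uniform on $k$ actions. In the second phase, bring each retained action to $\lceil kn/m\rceil$ pulls. Every such logger guarantees

$$\mathcal C\le\frac m{k^2n}+\frac1{k\lceil kn/m\rceil}\le\frac{2m}{k^2n}\le v.$$

Since $n\le2\max\{1,2m/(k^2v)\}$, the gap (1) satisfies

$$g\ge\frac14\min\Big\{\frac mk,\sqrt{mv}\Big\}\gtrsim\min\Big\{\sqrt{\ell/k},\ \sqrt v\,(k\ell)^{1/4}\Big\}.$$

Both entries of the last minimum equal $(v\ell)^{1/3}$ at $k=k_*$. Using $\min\{K,k_*\}\le k\le5k_*$, and then $K\ge\ell$, we get

$$g\gtrsim\min\big\{(v\ell)^{1/3},\ \sqrt v\,(K\ell)^{1/4}\big\}\gtrsim\Phi.$$

Proposition 4.1(a) and (10) now give $\mathcal E\ge g/3$.

For a known logger, Proposition 4.1(b) and $m^2\le K\ell/16$ give an error probability of at least

$$\frac{e^{-\ell/8}}{36\cdot49\,m^2}\ge\frac{e^{-\ell/8}}{111K\ell}\ge\frac{e^{-\ell/2}}{111K},$$

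where we used $\ell\le e^{3\ell/8}$. If $\delta\le(200K)^{-2}$, then $e^{\ell/2}>222K$, so this probability exceeds $2e^{-\ell}=\delta$. Thus $\mathcal E_{\rm known}\ge g/3$. ∎

### A.5 Proof of Theorem 5.4

Fix $\lambda$. The functions $q_t$, $\omega_t$ and $\rho_t$ are all determined before round $t$. The summand $\lambda\omega_t(s_t,a_t)Y_t$ lies in $[0,\lambda]$. By (4), its conditional mean is $\int(\rho_{t-1}-\rho_t)r$. Since $\rho_0=\pi$, these means sum to

$$A_T=\int(\pi-\rho_T)r\in\Big[V-\int\rho_T,\ V\Big].$$

Each conditional variance is at most $\lambda$ times the conditional mean. The martingale $\widetilde V_{\lambda,T}-A_T$ therefore has total conditional variance at most $\lambda V\le\lambda$. Its increments are bounded in absolute value by $\lambda$.

Freedman's inequality gives

$$\mathbb P\Big(\sup_T|\widetilde V_{\lambda_j,T}-A_T|>w_j\Big)\le2e^{-\ell_j},$$

where $A_T$ is computed with $\lambda_j$. Outside this event, for all $T$,

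$$V-\int[\pi-\lambda_jQ_T]_+-2w_j\le\widetilde V_{\lambda_j,T}-w_j\le V.$$

Take the supremum over $j$, and repeat the argument with rewards $1-Y_t$. The total failure probability is at most $\sum_j4e^{-\ell_j}=\delta$. ∎

### A.6 Proof of Corollary 5.5

**Part (a).** Put $u=\chi_\alpha/T$. Jensen's inequality gives $\chi_\alpha\ge1$, so $u\ge1/T$. The residual is positive only where $\pi/(\lambda Q_T)>1$. Hence

$$\int[\pi-\lambda Q_T]_+\le\int\pi\Big(\frac\pi{\lambda Q_T}\Big)^\alpha=(u/\lambda)^\alpha.$$

Choose $\lambda=\varepsilon^2/\Lambda_T$, for which $(u/\lambda)^\alpha=\varepsilon$. Since $\varepsilon\le1$, we have $1/T\le u\le\lambda\le1$. Round $\lambda$ up to a grid point $\lambda_j<2\lambda$. Then $\ell_j\le\Lambda_T$, so $w_j\le2\varepsilon+2\varepsilon^2\le4\varepsilon$. It follows that $W_T\le9\varepsilon$.

**Part (b).** Apply Proposition 4.1(b) with

$$n=1,\qquad m=\lceil T^{\alpha/(2\alpha+1)}\rceil,\qquad k=m^2,$$

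and let $\pi$ be uniform. For large $T$ we have $m\ge2$ and $T\ge2k$. Spread the second-phase pulls as evenly as possible over the retained actions. Each of them then has at least $\lfloor T/k\rfloor\ge T/(2k)$ pulls in total. Therefore

$$\chi_\alpha^\alpha\le\frac mk\Big(\frac Tk\Big)^\alpha+2^\alpha=\frac{T^\alpha}{m^{2\alpha+1}}+2^\alpha\le1+2^\alpha\le3^\alpha.$$

The value gap is $g=1/(2m)\ge\frac14T^{-\alpha/(2\alpha+1)}$. Every test errs with probability at least $e^{-2}/36>1/300$ in some environment. So every estimator has error greater than $g/3$ with at least that probability in some environment. ∎
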